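\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Existence of the Knothe--Rosenblatt process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Knothe--Rosenblatt process is a diffusion with a triangular drift and given endpoint marginals that solves a chain of stochastic optimal transport problems. Mikami and Feng pointed out that it lacks an existence theorem. We prove one for Brownian noise and the quadratic cost. In every dimension, the process exists and is unique if the terminal distribution has finite entropy and its conditional distributions are Lipschitz in the conditioning variables. In contrast with Schr\"odinger's problem, a derivative is really needed. For two blocks of coordinates and a terminal density comparable to a suitable product density, the process exists if and only if the conditional distributions have finite Dirichlet energy in the Wasserstein space. In particular, from the Gaussian measure on the plane to a measure comparable to it, the Knothe--Rosenblatt process exists if and only if the Knothe--Rosenblatt rearrangement belongs to the Sobolev space $H^1$. We also recover the rearrangement as the zero--noise limit of the process.
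\end{abstract}

\section{Introduction}\label{sec:1}

Fix a decomposition $d=d_1+\cdots+d_{k_0}$ with $k_0\ge2$, and put $n_0:=0$ and $n_i:=d_1+\cdots+d_i$. We write $\cP_2(\R^d)$ for the set of probability measures on $\R^d$ with a finite second moment, and we identify an absolutely continuous measure with its density. For $\mu\in\cP_2(\R^d)$, let $\mu_i$ be the distribution of the first $n_i$ coordinates, and disintegrate it as
\begin{equation}
\mu_i(dx\,dy)=\mu_{i-1}(dx)\mu_i^x(dy),\quad (x,y)\in\R^{n_{i-1}}\times\R^{d_i}.
\end{equation}
Throughout the paper, the variable $x$ is absent when $i=1$.

For absolutely continuous $\mu,\nu\in\cP_2(\R^d)$, define inductively
\begin{equation}\label{KR}
T^{KR}_i(x,y):=(T^{KR}_{i-1}(x),T_i(x,y)),\quad 1\le i\le k_0,
\end{equation}
where $T_i(x,\cdot)$ is Brenier's optimal map from $\mu_i^x$ to $\nu_i^{x'}$ with $x'=T^{KR}_{i-1}(x)$. The map $T^{KR}:=T^{KR}_{k_0}$ sends $\mu$ to $\nu$ and is injective outside a $\mu$--null set. When every $d_i$ equals $1$, it is the Knothe--Rosenblatt rearrangement, and we keep this name for general blocks. The rearrangement is a limit of optimal maps for degenerating quadratic costs (see \cite{CGS}).

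T. Mikami \cite{M10,M12} introduced a stochastic counterpart of (\ref{KR}) and showed that it is approximated, in the same manner, by stochastic optimal transports with a small parameter. We recall its definition for Brownian noise and the quadratic cost.

Let $0<\ep\le1$. A \emph{finite energy process} with drift $\beta$ is a continuous adapted process $Z$, on some filtered probability space, such that
\begin{equation}
dZ(t)=\beta(t)dt+\sqrt\ep\,dB(t),\qquad E\int_0^1|\beta(t)|^2dt<\infty .
\end{equation}
Here $\beta$ is progressively measurable and $B$ is a Brownian motion of the filtration. If $\beta(t)=b(t,Z(t))$ for a Borel function $b$, we call $Z$ a \emph{finite energy solution} with drift $b$. For a Borel function $b:[0,1]\times\R^{n_{i-1}}\to\R^{n_{i-1}}$, let
\begin{equation}\label{Vi}
V_i(\mu_i,\nu_i|b):=\inf E\int_0^1\frac12|u(t)|^2dt,
\end{equation}
where the infimum is over all finite energy processes $(X,Y)$ in $\R^{n_{i-1}}\times\R^{d_i}$ that have the distributions $\mu_i$ and $\nu_i$ at $t=0$ and $t=1$ and satisfy
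\begin{equation}\label{XY}
dX(t)=b(t,X(t))dt+\sqrt\ep\,dB(t),\qquad dY(t)=u(t)dt+\sqrt\ep\,dB'(t).
\end{equation}
We set $\inf\emptyset:=\infty$. For $i=1$ we write $V_1(\mu_1,\nu_1)$.

A \emph{Knothe--Rosenblatt process} from $\mu$ to $\nu$ is a finite energy solution in $\R^d$ with drift $(b_1,\cdots,b_{k_0})$ such that, for every $i$, the $\R^{d_i}$--valued function $b_i$ depends only on $t$ and the first $n_i$ coordinates, and these coordinates minimize $V_i(\mu_i,\nu_i|b_1,\cdots,b_{i-1})$.

The first problem in this chain is Schr\"odinger's problem. Let $g_t$ denote the centered Gaussian density with covariance $t\,\mathrm{Id}$, in any dimension.

\begin{theorem}[see \cite{J74,J75,RT} and also \cite{Le14}]\label{thm:h}
Suppose that $\ep=1$ and that $V_1(\mu_1,\nu_1)$ is finite. Then there are a $\sigma$--finite measure $\alpha$ and a Borel function $h\ge0$ such that the law of the minimizer is $h(\omega(1))\int\alpha(dx)R_x(d\omega)$, where $R_x$ is the Wiener measure starting from $x$. Its drift is $b_1(t,\cdot)=\nabla\log(g_{1-t}*h)$.
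\end{theorem}

This minimizer is the h--path process. Its existence requires no smoothness of the marginals, and its zero--noise limit solves Monge's problem (see \cite{M04}).

The later problems are of a different nature. The control $u$ has to produce the conditional distribution $\nu_i^{X(1)}$, although it can neither influence nor foresee $X(1)$. Moreover, for $i\ge3$, the drift of $X$ comes from an earlier problem of the same kind, and all that we know about it is its square integrability. T. Mikami and J. Feng \cite{MF} noted that the Knothe--Rosenblatt process was known to exist only in examples. They replaced (\ref{Vi}) by a system of static entropy problems, which they solved for continuous terminal densities. Their $i$th step is conditioned on $X(1)$, so it does not supply an admissible process for (\ref{Vi}).

In this paper, we treat the original problem and prove the following.
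\begin{enumerate}
\item For any $k_0$, the Knothe--Rosenblatt process exists if $\nu$ has finite entropy and the maps $x\mapsto\nu_i^x$ are Lipschitz (Theorem \ref{thm:A}).
\item If $\nu_2$ is comparable to a suitable product measure, then $V_2$ is comparable, up to additive constants, to the Dirichlet energy of $x\mapsto\nu_2^x$ (Theorem \ref{thm:B}). For $k_0=2$ this gives a necessary and sufficient condition for existence. The condition can fail for densities that are H\"older continuous of every order less than one, and for which the system of \cite{MF} is solvable with finite values.
\item As $\ep\to0$, the process of Theorem \ref{thm:A} converges to the uniform motion from $z$ to $T^{KR}(z)$ (Theorem \ref{thm:C}).
\end{enumerate}

We mention some related work. Steering problems in which the control and the noise act in different directions are studied in \cite{CGP} for Gaussian marginals, and in \cite{BECH} from a computational point of view. The random variables that an adapted absolutely continuous process can reach with finite energy are characterized in \cite{BSV}; in (\ref{Vi}) only a joint distribution is prescribed. Transport toward a random target measure is studied in \cite{Ber} by Hamilton--Jacobi--Bellman equations. The Dirichlet energy of a measure--valued map goes back to Y. Brenier \cite{Br}, and H. Lavenant \cite{Lav} identified it with a limit of difference quotients. The linear prototype of Theorem \ref{thm:B} is the classical fact that $H^1$ is the space of terminal values for the heat equation with an $L^2$ source (see \cite{LM}).

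Section \ref{sec:2} contains the statements. Section \ref{sec:3} contains the lemmas, from which the results are derived in section \ref{sec:4}. Two examples and two standard lemmas are verified in the Appendix.

\section{Main result}\label{sec:2}

We begin with notation and assumptions. Let $W_2$ be the quadratic Wasserstein distance. Let $W_\infty(\sigma,\sigma')$ be the least $a$ for which some coupling of $\sigma$ and $\sigma'$ is carried by $\{|y-y'|\le a\}$. For $f\in\cP_2(\R^N)$, the entropy and the Fisher information are
$$\cS(f):=\int f\log f\,dy,\qquad I(f):=\int\frac{|\nabla f|^2}{f}dy,$$
with the value $\infty$ if the density, or its weak gradient, does not exist. We often use
\begin{equation}\label{Slow}
\cS(f)\ge-\frac N2\log(2\pi)-\frac12\int|y|^2f(y)dy.
\end{equation}

\noindent
(A0) $\mu,\nu\in\cP_2(\R^d)$.

\smallskip\noindent
(A1) There is $L\ge0$ such that, for $i=2,\cdots,k_0$, a version of $\nu_i^x$ satisfies
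\begin{equation}\label{Lip}
W_\infty(\nu_i^x,\nu_i^{x'})\le L|x-x'|,\quad x,x'\in\R^{n_{i-1}}.
\end{equation}

\noindent
(A2) (i) $\int e^{a|x|}\mu_1(dx)<\infty$ for some $a>0$.

\noindent
(ii) There are $\lambda\in(0,1]$ and probability densities $w_1$ on $\R^{d_1}$ and $w_2$ on $\R^{d_2}$ such that
$$\lambda w_1(x)w_2(y)\le\nu_2(x,y)\le\lambda^{-1}w_1(x)w_2(y).$$

\noindent
(iii) $w_2$ is log--concave. $w_1$ is positive and of class $C^1$, it has moments of all orders, and $\nabla\log w_1$ grows at most polynomially.

\smallskip
When $\nu_1$ has a positive density, we define the Dirichlet energy
\begin{equation}
\cD(\nu_2):=\sup_{R>0}\ \limsup_{\eta\to0}\sum_{j=1}^{d_1}\int_{|x|<R}\frac{W_2(\nu_2^{x+\eta{\bf e}_j},\nu_2^x)^2}{\eta^2}\nu_1(dx),
\end{equation}
where $\{{\bf e}_j\}$ is the standard basis of $\R^{d_1}$.

\begin{remark}
If $d_i=1$, then (\ref{Lip}) says that the conditional quantiles are $L$--Lipschitz in $x$. (A1) does not require the density of $\nu$ to be positive, bounded, or continuous. (A2) does not require any smoothness of $\nu_2$.
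\end{remark}

The following reduces existence to finiteness. It belongs to a familiar line of arguments (compare \cite{M12} and \cite[Proposition 1]{M21}).

\begin{proposition}\label{pp:1}
Suppose that (A0) holds and, if $i\ge2$, that there is a finite energy solution with drift $b$ from $\mu_{i-1}$ to $\nu_{i-1}$. Then $V_i(\mu_i,\cdot|b)$ is weakly lower semicontinuous. If $V_i(\mu_i,\nu_i|b)$ is finite, then it has a minimizer, which is unique in law and satisfies $u(t)=b_i(t,X(t),Y(t))$ for a Borel function $b_i$. Consequently, the Knothe--Rosenblatt process exists if and only if $V_1,\cdots,V_{k_0}$ are successively finite. It is then Markovian and unique in law.
\end{proposition}

Our first theorem holds for any number of blocks.

\begin{theorem}\label{thm:A}
Suppose that (A0)--(A1) hold and that $0<\ep\le1$. Then the Knothe--Rosenblatt process from $\mu$ to $\nu$ exists if and only if $\cS(\nu)<\infty$.
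\end{theorem}

Some differentiability in $x$ cannot be avoided, whatever $\mu$ is.

\begin{proposition}\label{pp:2}
Suppose that (A0) holds, that $\ep=1$, and that the Knothe--Rosenblatt process exists. If the density of $\nu_1$ is bounded away from zero on an open ball $\Omega$, then $x\mapsto\int\varphi\,d\nu_2^x$ belongs to $H^1_{loc}(\Omega)$ for every $\varphi\in C^1_b(\R^{d_2})$.
\end{proposition}

Under (A2), we determine exactly how much is needed.

\begin{theorem}\label{thm:B}
Suppose that (A0) and (A2) hold and that $\ep=1$. Then $V_1(\mu_1,\nu_1)$ is finite, and there is $C>0$, depending only on $\mu,w_1,w_2$, and $\lambda$, such that
\begin{equation}\label{main}
C^{-1}\cD(\nu_2)-C\le V_2(\mu_2,\nu_2|b_1)\le C\cD(\nu_2)+C.
\end{equation}
In particular, when $k_0=2$, the Knothe--Rosenblatt process from $\mu$ to $\nu$ exists if and only if $\cD(\nu)<\infty$.
\end{theorem}

\begin{corollary}\label{cor}
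Let $d=2$ and $\ep=1$. Let $\mu$ be the standard Gaussian measure, and let $\nu$ be a probability measure with $\lambda\mu\le\nu\le\lambda^{-1}\mu$ for some $\lambda>0$. Then the Knothe--Rosenblatt process from $\mu$ to $\nu$ exists if and only if
$$T^{KR}\in H^1_{loc}(\R^2;\R^2)\quad\hbox{and}\quad\int_{\R^2}|\nabla T^{KR}|^2d\mu<\infty.$$
\end{corollary}

The next theorem is the triangular version of the zero--noise limit in \cite{M04}.

\begin{theorem}\label{thm:C}
Suppose that (A0)--(A1) hold, that $\cS(\nu)<\infty$, and that $\mu$ is absolutely continuous. Let $Z^\ep$ be the Knothe--Rosenblatt process and $b^\ep$ its drift. Then
\begin{equation}\label{zero}
\lim_{\ep\to0}E\int_0^1|b^\ep(t,Z^\ep(t))-\{T^{KR}(Z^\ep(0))-Z^\ep(0)\}|^2dt=0.
\end{equation}
In particular, $\sup_{0\le t\le1}|Z^\ep(t)-(1-t)Z^\ep(0)-tT^{KR}(Z^\ep(0))|\to0$ in $L^2$.
\end{theorem}

\begin{example}\label{ex:1}
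(A1) holds in each of the following cases.

\noindent
(i) $\nu$ is the image of a product of probability measures on the $\R^{d_i}$ under a bijection $S$ of $\R^d$ such that $S$ and $S^{-1}$ are block triangular and Lipschitz.

\noindent
(ii) $\nu=e^{-U}$, where $U\in C^2(\R^d)$ and $c\,\mathrm{Id}\le\nabla^2U\le c^{-1}\mathrm{Id}$ for some $c>0$.

\noindent
(iii) The density of $\nu$ is positive and Lipschitz on $[0,1]^d$ and vanishes elsewhere.
\end{example}

\begin{example}\label{ex:2}
Let $d=2$, $\ep=1$, $\mu=g_1(x)g_1(y)$, and
$$\nu=g_1(x)g_1(y)\{1+a(x)\sin y\},\qquad|a|\le1/2.$$
The Knothe--Rosenblatt process exists if and only if $a\in H^1_{loc}(\R)$ and $\int|a'|^2g_1dx<\infty$. It does not exist for $a(x)=\sum_{k\ge2}2^{-k}\cos(2^kx)$, which is H\"older continuous of every order less than one. Nor does it exist for the real analytic function $a(x)=\frac12\sin(e^{x^2})$. In both cases the static problems of \cite{MF} are finite and have unique minimizers.
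\end{example}

\begin{remark}
(i) The lower bound in (A2, ii) cannot be dropped from Theorem \ref{thm:B}. Let $X$ be a real Brownian motion from $0$, let $Y'$ be an independent h--path process from $0$ to the uniform distribution on $[-1,1]$, and put $Y(t):=Y'(t)+4(t-\frac12)_+\operatorname{sgn}X(\frac12)$. For the distribution $\nu$ of $(X(1),Y(1))$, $V_2$ is finite. On the other hand, $\nu_2^x$ gives the mass $a(x)=\int_{-\infty}^xg_1$ to $[1,3]$ and the rest to $[-3,-1]$. Hence $W_2(\nu_2^x,\nu_2^{x'})^2\ge4|a(x)-a(x')|$ and $\cD(\nu)=\infty$.

\noindent
(ii) For the steps $i\ge3$, we prove only the sufficient condition of Theorem \ref{thm:A}. We do not know an exact criterion for these steps.
\end{remark}

\section{Lemmas}\label{sec:3}

We first quote three known results. $H(P\|R)$ denotes the relative entropy.

\begin{lemma}\label{lm:known}
(i) (see \cite{F86,Le12}). Let $Z$ be a finite energy process with drift $\beta$ and law $P$, and let $R$ be the law of $Z(0)+\sqrt\ep B$. Then $\ep H(P\|R)\le\frac12E\int_0^1|\beta|^2dt$. Conversely, if $P$ and $R$ have the same initial distribution and $H(P\|R)<\infty$, then under $P$ the coordinate process is a finite energy process in its own filtration, and equality holds.

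\noindent
(ii) (see \cite[Proposition 5.3.10]{KS}). On any bounded time interval, two finite energy solutions with the same drift and the same initial distribution have the same law.

\noindent
(iii) (see \cite[Theorem 2.5]{Tr}). Let $\{\rho_t\}_{t_0\le t\le1}$ be a weakly continuous family of probability measures such that $\partial_t\rho=\frac\ep2\Delta\rho-\dv(b\rho)$ in the sense of distributions and $\int_{t_0}^1\int|b|^2d\rho_tdt<\infty$. Then there is a finite energy solution on $[t_0,1]$ with drift $b$ and marginals $\rho_t$.
\end{lemma}

It follows from (ii) that a finite energy solution $Z$ is Markovian with respect to any filtration $(\mathcal F_t)$ in which it is a solution. Indeed, for $A\in\mathcal F_s$ with $P(A)>0$, apply (ii) on $[s,1]$ to the two probabilities with densities $1_A/P(A)$ and $P(A|Z(s))/P(A)$.

From now on we assume (A0). We fix $i$ and write $m:=n_{i-1}$ and $n:=d_i$. Let $X$ be a finite energy solution in $\R^m$ with drift $b$ from $\mu_{i-1}$ to $\nu_{i-1}$, let $p_t$ be the distribution of $X(t)$, and put
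$$\cE(\tau):=E\int_{1-2\tau}^1|b(t,X(t))|^2dt,\quad 0<\tau\le1/2.$$
When $i=1$, all terms that involve $X$ or $b$ are omitted.

The next lemma is a quantitative form of H. F\"ollmer's estimate for the backward drift (see \cite{F86}). Its proof is in the Appendix.

\begin{lemma}\label{lm:back}
$I(p_t)$ is finite for a.e.\ $t\in[1/2,1]$, and $b^-:=b-\ep\nabla\log p_t$ satisfies
$$E\int_{1-\tau}^1|b^-(t,X(t))|^2dt\le C\Big\{\cE(\tau)+\ep\log\frac1{\ep\tau}\Big\},\quad 0<\tau\le\frac12,$$
where $C$ depends only on $d$ and the second moment of $\nu$.
\end{lemma}

The following lemma turns a backward heat flow of conditional densities into an adapted control.

\begin{lemma}\label{lm:lift}
Let $0<\tau\le1/2$ and $t_0:=1-\tau$. Let $r>0$ and the $\R^n$--valued functions $J_1,\cdots,J_m$ be smooth on $[t_0,1]\times\R^m\times\R^n$. Suppose that $r(t,x,\cdot)\in\cP_2(\R^n)$ and
\begin{equation}\label{rJ}
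\partial_tr+\frac\ep2\Delta_{x,y}r=0,\qquad\partial_{x_j}r+\dv_yJ_j=0,\quad1\le j\le m.
\end{equation}
Put
\begin{equation}\label{u}
u:=\frac1r\Big\{\ep\nabla_yr+\sum_{j=1}^m(b_j^-J_j-\ep\partial_{x_j}J_j)\Big\},\qquad
\cU:=\int_{t_0}^1\!\iint|u|^2r\,dy\,p_t(dx)dt,
\end{equation}
and $\nu':=\nu_{i-1}(dx)r(1,x,y)dy$. Then, for every Borel family $\{\kappa^x\}\subset\cP_2(\R^n)$,
\begin{align}\label{lift}
2V_i(\mu_i,\nu'|b)\le{}&\frac1{1-\tau}E[W_2(\mu_i^{X(0)},\kappa^{X(0)})^2]\\
&+\frac4\tau\big\{E[W_2(\kappa^{X(0)},r(t_0,X(t_0),\cdot))^2]+n\ep\big\}+2\,\cU.\notag
\end{align}
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. The family $\rho_t:=p_t(dx)r(t,x,y)dy$ is weakly continuous by Scheff\'e's lemma. We have $\partial_tp=\frac\ep2\Delta p-\dv(bp)$, and $\nabla p$ is integrable by Lemma \ref{lm:back}. Since $r$ is smooth, Leibniz's rule and (\ref{rJ}) give
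$$\partial_t\rho-\frac\ep2\Delta_{x,y}\rho+\dv_x(b\rho)=p\,(-\ep\Delta_{x,y}r+b^-\cdot\nabla_xr)=-\dv_y(u\rho).$$
By Lemma \ref{lm:known} (iii), there is a finite energy solution on $[t_0,1]$ with drift $(b,u)$ and marginals $\rho_t$.

We connect $\mu_i$ to this solution. Consider $X$ on $[0,t_0]$, and enlarge the probability space so that it carries the following.
\begin{itemize}
\item A pair $(Y(0),\eta)$ whose conditional distribution given $X$ is an optimal coupling of $\mu_i^{X(0)}$ and $\kappa^{X(0)}$, chosen as a Borel function of $X(0)$.
\item A variable $\zeta$ such that the conditional distribution of $(\eta,\zeta)$ given $X$ is an optimal coupling of $\kappa^{X(0)}$ and $r(t_0,X(t_0),\cdot)$.
\item An independent Brownian motion $B'$.
\end{itemize}
Put
$$Y(t):=Y(0)+\frac t{t_0}(\eta-Y(0))+\sqrt\ep B'(t),\quad0\le t\le t_0.$$
The distribution of $(X(t_0),\zeta)$ is $\rho_{t_0}$. Starting from this point, and conditionally independently of everything else, run the solution $(X,\tilde Y)$ found above. Put
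$$Y(t):=\tilde Y(t)+\frac{1-t}\tau(Y(t_0)-\zeta),\quad t_0\le t\le1.$$
In the filtration that reveals $(Y(0),\eta)$ at time $0$ and $\zeta$ at time $t_0$, the process $(X,Y)$ satisfies (\ref{XY}) and goes from $\mu_i$ to $\nu'$. The drift of $Y$ is $(\eta-Y(0))/t_0$ before $t_0$, and $u(t,X,\tilde Y)-(Y(t_0)-\zeta)/\tau$ afterwards. Since $E|Y(t_0)-\zeta|^2\le2E|\eta-\zeta|^2+2n\ep$, we obtain (\ref{lift}).
\end{proof}

The next estimate gives both Theorems \ref{thm:A} and \ref{thm:C}. It needs no regularity of $b$, and this is what allows an induction over the blocks. Its proof uses Proposition \ref{pp:1}, which depends only on Lemma \ref{lm:known}.

\begin{lemma}\label{lm:key}
Suppose that $\cS(\nu_i)<\infty$ and, if $i\ge2$, that (\ref{Lip}) holds. Then there is $C$, depending only on $d,L$, and $\nu$, such that for $0<\ep\le1$, $0<\tau\le1/2$, and every Borel map $\xi:\R^m\to\R^m$,
\begin{align}\label{key}
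2V_i(\mu_i,\nu_i|b)\le{}&\frac1{1-\tau}\int W_2(\mu_i^x,\nu_i^{\xi(x)})^2\mu_{i-1}(dx)\\
&+C\Big\{\frac{E|X(1-\tau)-\xi(X(0))|^2+\ep}\tau+\ep\log\frac1\ep+\cE(\tau)\Big\}.\notag
\end{align}
\end{lemma}

\begin{proof}
Let $\pi(dx\,dy):=dx\,\nu_i^x(dy)$. For $\varphi\in C_0^\infty(\R^{m+n})$ and $\eta>0$, a translation in $x$ and (\ref{Lip}) give
$$\Big|\int\frac{\varphi(x+\eta{\bf e}_j,y)-\varphi(x,y)}\eta d\pi\Big|\le L\int\sup_{|z|\le L\eta}|\nabla_y\varphi(x,y+z)|d\pi.$$
Hence $|\int\partial_{x_j}\varphi\,d\pi|\le L\int|\nabla_y\varphi|d\pi$. By the Hahn--Banach theorem, there are Borel functions $v_j$ with $|v_j|\le L$ and $\partial_{x_j}\pi+\dv_y(v_j\pi)=0$.

For $0<\delta<1$ and $t_0:=1-\tau\le t\le1$, put
$$G_t(x,y):=g_{\ep(1-t)+\delta^2}(x)\,g_{\ep(1-t)+\delta}(y),\qquad r:=G_t*\pi,\qquad J_j:=G_t*(v_j\pi).$$
Then (\ref{rJ}) holds, $J=(J_j)_j$ solves the same backward heat equation as $r$, and $\bar v_j:=J_j/r$ satisfies $|\bar v_j|\le L$. With $\nabla=\nabla_{x,y}$, let
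$$N(t,x):=\int\Big(\frac{|\nabla r|^2}r+r|\nabla\bar v|^2\Big)dy.$$
Since $\nabla J=\bar v\otimes\nabla r+r\nabla\bar v$, (\ref{u}) gives
\begin{equation}\label{uN}
\int|u|^2r\,dy\le C(\ep^2N+|b^-|^2).
\end{equation}

To estimate $N$, we use $F:=r\log r+|J|^2/r$ and $A(t,x):=\int F\,dy$. We first check integrability. Every derivative $\partial G_t$ is $G_t$ times a polynomial. By the Cauchy--Schwarz inequality, $(|\partial r|^2+|\partial J|^2)/r$ is therefore bounded and has a bounded $y$--integral, with bounds depending on $\delta$. By (\ref{Lip}), $\int|y|^2r\,dy\le C(1+|x|^2)$. Separating the cases $r\ge e^{-|y|}$ and $r<e^{-|y|}$, we get $\int r(\log r)^2dy\le C_\delta(1+|x|^2)$. It follows that $N$ and $\nabla F$ are bounded, and that $F$ and its derivatives up to order two have $L^1(dy)$--norms at most $C_\delta(1+|x|)$. This justifies Fubini's theorem and the integrations by parts below.

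The heat equations for $r$ and $J$ give
$$\Big(\partial_t+\frac\ep2\Delta_{x,y}\Big)F=\frac\ep2\frac{|\nabla r|^2}r+\ep r|\nabla\bar v|^2.$$
Writing $F=r(\log r+|\bar v|^2)$ and using $\partial_{x_j}r=-\dv_y(r\bar v_j)$, we also have
$$\Big|\int\partial_{x_j}F\,dy\Big|=\Big|\int\big\{\bar v_j\cdot\nabla_yr+r(\partial_{x_j}+\bar v_j\cdot\nabla_y)|\bar v|^2\big\}dy\Big|\le C\sqrt N.$$
Apply It\^o's formula to $F(t,X(t),y)$, take expectations, and integrate in $y$. Then
$$\frac\ep2E\int_{t_0}^1N\,dt\le E[A(1,X(1))]-E[A(t_0,X(t_0))]+CE\int_{t_0}^1|b|\sqrt N\,dt,$$
where $N$ and $b$ are evaluated at $(t,X(t))$. By Young's inequality,
\begin{equation}\label{Nbound}
\ep^2E\int_{t_0}^1N\,dt\le4\ep\{E[A(1,X(1))]-E[A(t_0,X(t_0))]\}+C\cE(\tau).
\end{equation}

By (\ref{Slow}), $-E[A(t_0,X(t_0))]\le C(1+E|X(t_0)|^2)\le C(1+\cE(\tau))$. For the terminal term we use the HWI inequality $\cS(f)\le\cS(f')+\sqrt{I(f)}\,W_2(f,f')$ (see \cite{OV}), with $f=r(1,x,\cdot)$ and $f'=g_\delta*\nu_i^x$. Here $I(f)\le n/\delta$, $W_2(f,f')\le L\sqrt m\,\delta$, and $\cS(f')\le\cS(\nu_i^x)$. Therefore
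$$E[A(1,X(1))]\le\int\cS(\nu_i^x)\nu_{i-1}(dx)+L\sqrt{mn\delta}+mL^2\le C,$$
by the chain rule for the entropy and (\ref{Slow}). Now (\ref{uN}), (\ref{Nbound}), and Lemma \ref{lm:back} give, uniformly in $\delta$,
$$\cU\le C\Big\{\cE(\tau)+\ep\log\frac1{\ep\tau}\Big\}.$$

Finally, apply Lemma \ref{lm:lift} with $\kappa^x:=\nu_i^{\xi(x)}$, and note that
$$W_2(\nu_i^{x'},r(t_0,x,\cdot))^2\le C(|x-x'|^2+\ep\tau+\delta).$$
As $\delta\to0$, $\nu'$ converges weakly to $\nu_i$, and (\ref{key}) follows from the lower semicontinuity in Proposition \ref{pp:1}.
\end{proof}

In the rest of this section, $\ep=1$, $i=2$, and $X$ is the h--path process of Theorem \ref{thm:h}. Under (A2) it exists, by Lemma \ref{lm:key} for $i=1$, because $\cS(\nu_1)<\infty$. We write $\nu^x:=\nu_2^x$, $\hat h_t:=g_t*\alpha$, $h_t:=g_{1-t}*h$, and $h_1:=h$. Then $p_t=\hat h_th_t$ and $b^-=-\nabla\log\hat h_t$. For $0<s<t\le1$,
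\begin{equation}\label{Q}
Q_{s,t}\phi(x):=E[\phi(X(s))|X(t)=x]=\frac{g_{t-s}*(\hat h_s\phi)(x)}{\hat h_t(x)}.
\end{equation}
We apply $Q_{s,t}$ also to vector--valued and measure--valued functions.

The following lemma removes the noise from $Y$.

\begin{lemma}\label{lm:Z}
Let $(X,Y)$ be admissible for $V_2(\mu_2,\nu_2|b_1)$, and put
$$Z(t):=Y(1)-\int_t^1u(s)ds.$$
Then $(Z(t),u(t))$ and $\{X(s)\}_{s\ge t}$ are conditionally independent given $X(t)$.
\end{lemma}

\begin{proof}
Let $(\mathcal F_t)$ be the underlying filtration. Since $Z(t)=Y(t)+B'(1)-B'(t)$, the pair $(Z,u)$ is adapted to $\mathcal F_t\vee\sigma(B')$. In this filtration $B$ is still a Brownian motion, because $\mathcal F_t$ and the increments of $B$ and of $B'$ after $t$ are mutually independent. The Markov property noted after Lemma \ref{lm:known} gives the claim.
\end{proof}

We next embed the densities that are dominated by a multiple of $w_2$ into a Hilbert space. Let $\cH$ be the closure of $\{\nabla\varphi:\varphi\in C_0^\infty(\R^n)\}$ in $L^2(w_2;\R^n)$, and let $\|\cdot\|$ be its norm. The following is a weighted form of the inequalities of G. Loeper \cite{Lo} and R. Peyre \cite{Pe}. Its proof is in the Appendix.

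\begin{lemma}\label{lm:H}
Let $w_2$ be a log--concave probability density, and let $\sigma,\sigma'\le Mw_2$ be probability densities. There is a unique $\Phi(\sigma)\in\cH$ such that $\sigma=w_2-\dv(w_2\Phi(\sigma))$, and
\begin{equation}\label{Loeper}
\|\Phi(\sigma)-\Phi(\sigma')\|\le\sqrt M\,W_2(\sigma,\sigma').
\end{equation}
If in addition $\sigma,\sigma'\ge M^{-1}w_2$, then $W_2(\sigma,\sigma')\le\sqrt M\|\Phi(\sigma)-\Phi(\sigma')\|$.
\end{lemma}

On $\{\sigma\le Mw_2\}$, the map $\Phi$ is bounded and commutes with mixtures. Under (A2) we have $\lambda^2w_2\le\nu^x\le\lambda^{-2}w_2$, so that
$$\Theta(x):=\Phi(\nu^x)$$
is a bounded $\cH$--valued function. Put $D:=\int\|\nabla\Theta\|^2w_1dx$ if $\Theta\in H^1_{loc}(\R^m;\cH)$, and $D:=\infty$ otherwise. By Lemma \ref{lm:H} and the characterization of $H^1_{loc}$ by difference quotients,
\begin{equation}\label{DD}
\lambda^3D\le\cD(\nu_2)\le\lambda^{-3}D.
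\end{equation}

Whenever (A2) is assumed, constants depend only on $\mu,w_1,w_2$, and $\lambda$, and $f\asymp f'$ means $C^{-1}f\le f'\le Cf$.

\begin{lemma}\label{lm:h}
Suppose that (A2) holds. There is $q\ge1$ such that the following hold for $0<\tau\le1/8$ and $K_\tau:=\{x:|x|\le\tau^{-1/(4q)}\}$.

\noindent
(i) $|\nabla\log w_1|+|\nabla\log\hat h_1|\le C(1+|x|)^q$ on $\R^m$. In particular, this sum is at most $C\tau^{-1/4}$ within distance $1$ of $K_\tau$.

\noindent
(ii) $\hat h_t\asymp\hat h_1$ and $p_t\asymp w_1$ on $K_\tau$, for $1-\tau\le t<1$.

\noindent
(iii) Each moment of $X(t)$, of $(X(1)-X(t))/\sqrt{1-t}$, and of $b^-(t,X(t))$ is bounded in $t\in[1/2,1)$.
\end{lemma}

\begin{proof}
(i) The function $\psi(x):=\log\hat h_1(x)+|x|^2/2$ is the logarithm of a Laplace transform. It is finite a.e., since $0<h\hat h_1=\nu_1<\infty$ a.e. Hence it is finite, smooth, and convex on $\R^m$. We normalize $(\alpha,h)$ so that $\psi(0)=0$. Then
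\begin{equation}\label{mgf}
E[e^{z\cdot X(0)}|X(1)=x]=e^{\psi(x+z)-\psi(x)},\qquad\nabla\psi(x)=E[X(0)|X(1)=x].
\end{equation}
By Jensen's inequality and (A2, i), $\int e^{a|\nabla\psi|}d\nu_1\le C$. By the monotonicity of $\nabla\psi$, we have $|\nabla\psi(x+z)|\ge|\nabla\psi(x)|/2$ whenever $z\cdot\nabla\psi(x)\ge|z||\nabla\psi(x)|/2$. Integrating over such $z$ with $|z|\le1$, we get
$$e^{a|\nabla\psi(x)|/2}\inf_{|z|\le1}w_1(x+z)\le C.$$
Since $|\log w_1|$ grows at most polynomially, (i) follows.

(ii) $K_\tau$ increases as $\tau$ decreases, so we may take $t=1-\tau$. We have
$$\frac{\hat h_t(x)}{\hat h_1(x)}=t^{-m/2}E\Big[\exp\Big(-\frac\tau{2t}|x-X(0)|^2\Big)\Big|X(1)=x\Big].$$
By (i) and (\ref{mgf}) with $z=\pm{\bf e}_j$, $E[|x-X(0)|^2|X(1)=x]\le C(1+|x|)^{2q}$. Jensen's inequality now gives $\hat h_t\asymp\hat h_1$ on $K_\tau$.

Let $\bar h:=w_1/\hat h_1$, so that $h\asymp\bar h$ a.e. It remains to prove $g_\tau*\bar h\asymp\bar h$ on $K_\tau$. For $x\in K_\tau$, (i) gives
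$$\int_{|z-x|\le1}g_\tau(x-z)\bar h(z)dz\asymp\bar h(x),\qquad\bar h(x)\ge\exp(-C\tau^{-1/2}).$$
The convexity of $\psi$ gives $\bar h(z)\le Ce^{|z|^2}w_1(z)$. Using $|z|^2\le2|x|^2+2|x-z|^2$ and $\tau\le1/8$, we obtain
$$\int_{|z-x|>1}g_\tau(x-z)\bar h(z)dz\le C\tau^{-m/2}\exp\Big(2|x|^2-\frac1{4\tau}\Big)\le C\bar h(x).$$

(iii) Given $(X(0),X(1))$, the process $X$ is a Brownian bridge, and $b^-(t,X(t))=E[X(t)-X(0)|X(t)]/t$. Both $\mu_1$ and $\nu_1$ have moments of all orders.
\end{proof}

The last lemma is a Littlewood--Paley inequality for the operators (\ref{Q}). We put $\tau_k:=2^{-k}$ and $t_k:=1-\tau_k$.

\begin{lemma}\label{lm:LP}
Suppose that (A2) holds. Let $\theta_k:\R^m\to\cH$, $k\ge4$, be Borel functions with $\|\theta_k\|\le M$, and put $c_k^2:=\int\|\theta_k\|^2p_{t_k}dx$. Then for every $l\ge4$,
$$\int\Big\|\nabla\sum_{k=4}^lQ_{t_k,1}\theta_k\Big\|^2w_1dx\le C\Big(M^2+\sum_{k\ge4}\frac{c_k^2}{\tau_k}\Big).$$
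\end{lemma}

\begin{proof}
Fix $k$ and omit it from the notation. Differentiating (\ref{Q}),
$$\nabla Q_{t,1}\theta(x)=E[\Gamma\otimes\theta(X(t))|X(1)=x],\qquad\Gamma:=\frac{X(t)-X(1)}\tau-\nabla\log\hat h_1(X(1)).$$
We split the expectation according to the event
$$G:=\{X(t)\in K_\tau,\ |X(1)-X(t)|\le\tau^{1/4}\}.$$
By Lemma \ref{lm:h}, $E|\Gamma|^4\le C\tau^{-2}$ and $P(G^c)\le C\tau^6$. Thus the contribution of $G^c$ has $L^2(w_1)$--norm at most $CM\tau$.

Put $\omega:=\sqrt{w_1}/\hat h_1$ and $\tilde\theta:=1_{K_\tau}\omega\hat h_t\theta$. By Lemma \ref{lm:h} (ii), $\|\tilde\theta\|_{L^2(dx)}\le Cc$. The contribution of $G$, multiplied by $\sqrt{w_1(x)}$, equals
\begin{equation}\label{good}
\int_{|x-x'|\le\tau^{1/4}}\frac{\omega(x)}{\omega(x')}\big\{\nabla g_\tau(x-x')-g_\tau(x-x')\nabla\log\hat h_1(x)\big\}\otimes\tilde\theta(x')dx'.
\end{equation}
Where the integrand does not vanish, Lemma \ref{lm:h} (i) gives
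$$\Big|\frac{\omega(x)}{\omega(x')}-1\Big|\le C\tau^{-1/4}|x-x'|\le C,\qquad|\nabla\log\hat h_1(x)|\le C\tau^{-1/4}.$$
Outside the domain of integration, $1\le\tau^{-1/4}|x-x'|$. Hence (\ref{good}) differs from $\nabla g_\tau*\tilde\theta(x)$ by at most $C\tau^{-1/4}(\ell*\|\tilde\theta\|)(x)$, where $\ell(z):=|z||\nabla g_\tau(z)|+g_\tau(z)$ has integral $m+1$. We have shown that
$$\sqrt{w_1}\,\nabla Q_{t_k,1}\theta_k=\nabla g_{\tau_k}*\tilde\theta_k+R_k,\qquad\|R_k\|_{L^2(dx)}\le C(\tau_k^{-1/4}c_k+M\tau_k).$$
By the Cauchy--Schwarz inequality, $\sum_k\|R_k\|_{L^2(dx)}\le CM+C(\sum_kc_k^2/\tau_k)^{1/2}$. By Plancherel's theorem and the Cauchy--Schwarz inequality in $k$,
$$\Big\|\sum_k\nabla g_{\tau_k}*\tilde\theta_k\Big\|_{L^2(dx)}^2\le\sup_{z\in\R^m}\Big(\sum_k\tau_k|z|^2e^{-\tau_k|z|^2}\Big)\sum_k\frac{\|\tilde\theta_k\|_{L^2(dx)}^2}{\tau_k}.$$
The supremum is finite because $\tau_k=2^{-k}$.
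\end{proof}

\section{Proof of main results}\label{sec:4}

We first outline the argument. Theorems \ref{thm:A} and \ref{thm:C} follow from Lemma \ref{lm:key} by induction. The upper bound in Theorem \ref{thm:B} comes from Lemma \ref{lm:lift}, with the flux $J$ built from $\nabla\Theta$.

The lower bound is more delicate. Tested against one function, the conditional distribution of $Z(t)$ given $X(t)$ solves a heat equation with an $L^2$ source, and this gives Proposition \ref{pp:2}. To bound $\nabla\Theta$ we need all test functions at once, that is, we need (\ref{Loeper}). This inequality requires an upper bound on the densities, and we have none for $t<1$. We therefore carry the terminal bound backward in time. The heat kernel $g_\tau$ is dominated by a multiple of $g_{2\tau}$, and this lets us replace the conditional distributions at dyadic times by bounded ones, with errors controlled by the energy.

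\begin{proof}[Proof of Proposition \ref{pp:1}]
Let $P^X$ be the law of the given solution, and put $c:=\frac12E\int_0^1|b(t,X(t))|^2dt$. Let $R$ be the law of the driftless process with initial distribution $\mu_i$. Let $\mathcal C$ be the convex set of laws $P$ on $C([0,1];\R^{m+n})$ such that the initial distribution is $\mu_i$, the law of $X$ is $P^X$, and
$$M(t):=X(t)-X(0)-\int_0^tb(s,X(s))ds$$
is a martingale in the filtration of $(X,Y)$. By Lemma \ref{lm:known} (i), (ii), an admissible process has its law $P$ in $\mathcal C$, and its cost is at least $\ep H(P\|R)-c$. Conversely, under any $P\in\mathcal C$ with finite entropy, the coordinate process satisfies (\ref{XY}) and has exactly this cost, by Lemma \ref{lm:known} (i) and the uniqueness of the semimartingale decomposition. Thus
$$V_i(\mu_i,\nu'|b)=\inf\{\ep H(P\|R)-c:P\in\mathcal C\hbox{ has terminal distribution }\nu'\}.$$

Let $P_k\in\mathcal C$ have bounded entropies. By the Dunford--Pettis theorem, along a subsequence $dP_k/dR$ converges weakly in $L^1(R)$ to the density of some $P$, and the entropy is lower semicontinuous under this convergence. The variable $M(t)-M(s)$ is integrable and has the same distribution under $P$ and all $P_k$. By truncation, the martingale identities pass to the limit, so that $P\in\mathcal C$. This proves the lower semicontinuity and the existence of a minimizer. Its law is unique by the strict convexity of the entropy.

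For a minimizer, let $b_i(t,x,y):=E[u(t)|X(t)=x,Y(t)=y]$. The marginals of $(X,Y)$ solve the Fokker--Planck equation with drift $(b,b_i)$. Lemma \ref{lm:known} (iii) gives an admissible process with cost $\frac12E\int_0^1|b_i(t,X(t),Y(t))|^2dt$. By minimality, Jensen's inequality is an equality, and so $u(t)=b_i(t,X(t),Y(t))$, $dtdP$--a.e.

The set $\mathcal C$ depends on $b$ only through $P^X$. The remaining assertions now follow by induction from Lemma \ref{lm:known} (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
If the process exists, then $H(\nu\|g_\ep*\mu)<\infty$ by Lemma \ref{lm:known} (i). Since $g_\ep*\mu$ is bounded, $\cS(\nu)<\infty$.

Conversely, let $\cS(\nu)<\infty$. Then every $\cS(\nu_i)$ is finite, by the chain rule and (\ref{Slow}). Suppose that the first $i-1$ problems have been solved. By Proposition \ref{pp:1}, their solution is a finite energy solution with drift $b=(b_1,\cdots,b_{i-1})$. Lemma \ref{lm:key} with $\tau=1/2$ and $\xi=0$ shows that $V_i(\mu_i,\nu_i|b)<\infty$, and Proposition \ref{pp:1} solves the $i$th problem.
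\end{proof}

\begin{proof}[Proof of Proposition \ref{pp:2}]
The Laplace transform $e^{|x|^2/2}\hat h_1(x)$ is finite a.e.\ on $\Omega$, and hence is smooth there. After shrinking $\Omega$, we may assume that $\hat h_1$ is bounded on $\Omega$. Then, for $1/2\le t<1$, we have $\hat h_t\le t^{-m/2}\hat h_1\le C$ on $\Omega$ and $g_{1-t}*1_\Omega\le Ch_t$ on $\R^m$.

With $Z$ as in Lemma \ref{lm:Z}, put
$$\phi(x):=E[\varphi(Z(\tfrac12))|X(\tfrac12)=x],\qquad\theta_t(x):=E[\nabla\varphi(Z(t))\cdot u(t)|X(t)=x].$$
Then $\phi$ is bounded and $\iint\theta_t^2p_t\,dxdt<\infty$. By Lemma \ref{lm:Z} and (\ref{Q}), for a.e.\ $x\in\Omega$,
$$\hat h_1(x)\int\varphi\,d\nu^x=g_{1/2}*(\hat h_{1/2}\phi)(x)+\int_{1/2}^1g_{1-t}*(\hat h_t\theta_t)(x)dt.$$
The first term on the right is smooth in $\Omega$. The function $1_\Omega\hat h_t\theta_t$ belongs to $L^2(dtdx)$, so its contribution to the second term is in $H^1(\R^m)$ by Plancherel's theorem.

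It remains to treat $1_{\Omega^c}\hat h_t\theta_t$. Let $x'\notin\Omega$, and let $x$ be at distance at least $2\varrho$ from $\Omega^c$. Then $\Omega$ contains a ball of radius $\varrho/2$ whose points $z$ satisfy $|z-x'|\le|x-x'|-\varrho$. On this ball, $g_\tau(z-x')\ge g_\tau(x-x')\varrho|x-x'|/(2\tau)$. Hence $|\nabla g_{1-t}(x-x')|\le C_\varrho h_t(x')$. Since $\iint|\theta_t|\hat h_th_t\,dxdt<\infty$, this contribution has a locally bounded gradient in $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
The finiteness of $V_1$ was noted in section \ref{sec:3}. By (\ref{DD}), we may replace $\cD(\nu_2)$ by $D$.

\smallskip
\emph{The lower bound.} Let $(X,Y)$ be admissible, let $Z$ be as in Lemma \ref{lm:Z}, and put
$$a_k:=\tau_k+\int_{t_{k-1}}^1(E|u(t)|^2)^{1/2}dt,\quad k\ge4.$$
Then $E|Z(t)-Z(t_{k-1})|^2\le a_k^2$ for $t\ge t_{k-1}$. Hardy's inequality $\int_0^1(\tau^{-1}\int_0^\tau f)^2d\tau\le4\int_0^1f^2$ gives
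\begin{equation}\label{Hardy}
\sum_{k\ge4}\frac{a_k^2}{\tau_k}\le C\Big(1+E\int_0^1|u(t)|^2dt\Big).
\end{equation}
For measure--valued functions $\sigma$ and $\sigma'$ of $x$, let
$$\cW_t(\sigma,\sigma'):=\Big(\int W_2(\sigma(x),\sigma'(x))^2p_t(dx)\Big)^{1/2}.$$
The convexity of $W_2^2$ gives
\begin{equation}\label{contr}
\cW_t(Q_{s,t}\sigma,Q_{s,t}\sigma')\le\cW_s(\sigma,\sigma').
\end{equation}

Let $\rho_k(x)$, $\sigma_k(x)$, and $\bar\sigma_k(x)$ be the conditional distributions of the same variable $Z(t_{k-1})$ given $X(t_{k-1})=x$, given $X(t_k)=x$, and given $X(1)=x$, respectively. By Lemma \ref{lm:Z},
$$\sigma_k=Q_{t_{k-1},t_k}\rho_k,\qquad\bar\sigma_k=Q_{t_{k-1},1}\rho_k=Q_{t_k,1}\sigma_k.$$
The first two operators involve the kernels $g_{\tau_k}$ and $g_{2\tau_k}$, and $g_\tau\le2^{m/2}g_{2\tau}$. By Lemma \ref{lm:h} (ii), we obtain the following inequality between measures:
\begin{equation}\label{dom}
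\sigma_k(x)\le C\bar\sigma_k(x),\quad x\in K_{\tau_k}.
\end{equation}

Let $\pi_k^x$ be the conditional distribution of $(Z(t_{k-1}),Z(1))$ given $X(1)=x$. It couples $\bar\sigma_k(x)$ and $\nu^x$. For $x\in K_{\tau_k}$, let $\tilde\sigma_k(x)$ be the second marginal of
$$\frac{d\sigma_k(x)}{d\bar\sigma_k(x)}(y)\,\pi_k^x(dy\,dy').$$
This probability measure has first marginal $\sigma_k(x)$, and it is at most $C\pi_k^x$ by (\ref{dom}). For $x\notin K_{\tau_k}$, let $\tilde\sigma_k(x):=w_2$. Then
\begin{equation}\label{bounded}
\tilde\sigma_k(x)\le Cw_2\quad\hbox{for a.e.\ }x\in\R^m.
\end{equation}
Since $p_{t_k}\le C\nu_1$ on $K_{\tau_k}$,
\begin{align}\label{close}
\cW_{t_k}(\sigma_k,\tilde\sigma_k)^2&\le CE|Z(1)-Z(t_{k-1})|^2+CE[1+|Z(t_{k-1})|^2;X(t_k)\notin K_{\tau_k}]\\
&\le Ca_k^2+CE[1+|Y(1)|^2;X(t_k)\notin K_{\tau_k}]\le Ca_k^2.\notag
\end{align}
In the last step we used $E|Y(1)|^4\le C$, and $P(X(t_k)\notin K_{\tau_k})\le C\tau_k^4$ from Lemma \ref{lm:h} (iii).

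By Lemma \ref{lm:Z}, $Q_{t_k,t_{k+1}}\sigma_k$ and $\sigma_{k+1}$ are the conditional distributions of $Z(t_{k-1})$ and $Z(t_k)$ given $X(t_{k+1})$. Their $\cW_{t_{k+1}}$--distance is therefore at most $a_k$. Similarly, $\cW_1(\bar\sigma_k,\nu^\cdot)\le a_k$. By (\ref{contr}), (\ref{close}), and $a_{k+1}\le a_k$,
\begin{equation}\label{chain}
\cW_{t_{k+1}}(\tilde\sigma_{k+1},Q_{t_k,t_{k+1}}\tilde\sigma_k)\le Ca_k,\qquad\cW_1(Q_{t_k,1}\tilde\sigma_k,\nu^\cdot)\le Ca_k.
\end{equation}
By (\ref{bounded}), all measures in (\ref{chain}) are at most $Cw_2$, so that (\ref{Loeper}) applies to them. Put $\Theta^{(k)}:=\Phi(\tilde\sigma_k)$ and
$$\theta_4:=\Theta^{(4)},\qquad\theta_{k+1}:=\Theta^{(k+1)}-Q_{t_k,t_{k+1}}\Theta^{(k)}.$$
Then $\|\theta_k\|\le C$ and $\int\|\theta_{k+1}\|^2p_{t_{k+1}}dx\le Ca_k^2$. Moreover,
$$\sum_{k=4}^lQ_{t_k,1}\theta_k=Q_{t_l,1}\Theta^{(l)}\to\Theta\quad\hbox{in }L^2(w_1;\cH),\quad l\to\infty.$$
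Lemma \ref{lm:LP}, (\ref{Hardy}), and weak lower semicontinuity give $D\le C(1+E\int_0^1|u|^2dt)$. This is the lower bound in (\ref{main}).

\smallskip
\emph{The upper bound.} Suppose that $D<\infty$, and put $\Theta_s:=g_s*\Theta$. For $0<\delta\le1/16$ and $15/16\le t\le1$, let $s:=1-t+\delta$ and
$$r(t,x,\cdot):=g_s*\int g_s(x-x')\nu^{x'}dx',\qquad J_j(t,x,\cdot):=g_s*(w_2\,\partial_j\Theta_s(x)),$$
where the outer convolutions are in $y$. The inner integral equals $w_2-\dv(w_2\Theta_s(x))$, so (\ref{rJ}) holds. As $\delta\to0$, $r(1,x,y)\to\nu^x(y)$ a.e., and hence $\nu'\to\nu_2$. By Lemma \ref{lm:lift} with $\tau=1/16$ and $\kappa^x=w_2$, and by lower semicontinuity, it suffices to prove that $\cU\le C(1+D)$ uniformly in $\delta$.

Since $r\ge\lambda^2g_s*w_2$, the Cauchy--Schwarz inequality gives
$$\int\frac{|g_s*(w_2\theta)|^2}rdy\le\lambda^{-2}\|\theta\|^2,\quad\theta\in\cH.$$
Put $\iota_s(x):=I(g_s*\nu^x)\le n/s$. By (\ref{u}) and the convexity of $I$,
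$$\int|u|^2r\,dy\le C\{g_s*\iota_s+\|\Delta\Theta_s\|^2+|b^-|^2\|\nabla\Theta_s\|^2\}.$$
Since $\Theta$ is bounded, the right-hand side is at most $Cs^{-2}(1+|b^-|^2)$. By Lemma \ref{lm:h} (iii), its $p_t$--integral over $K_s^c\cup\{|b^-|>s^{-1/4}\}$ is bounded. By Lemma \ref{lm:h} (ii),
\begin{equation}\label{U2}
\cU\le C+C\int_0^{1/8}ds\int_{K_s}\{g_s*\iota_s+\|\Delta\Theta_s\|^2+s^{-1/2}\|\nabla\Theta_s\|^2\}w_1dx.
\end{equation}

Take a smooth function $0\le\chi\le1$ that is supported in the unit ball and equals $1$ near $0$, and put $\tilde g_s(z):=\chi(s^{-1/4}z)g_s(z)$. Then $\|g_s-\tilde g_s\|_{W^{2,1}}\le Cs$. Replacing $g_s$ by $\tilde g_s$ therefore changes $g_s*\iota_s$, $\nabla\Theta_s$, and $\Delta\Theta_s$ by bounded functions. For $x\in K_s$ and $|x-x'|\le s^{1/4}$, Lemma \ref{lm:h} (i) gives
$$|\sqrt{w_1(x)/w_1(x')}-1|\le Cs^{-1/4}|x-x'|\le C.$$
We use this to move the weight inside the convolution with $\tilde g_s$. With $\Xi:=\sqrt{w_1}\,\nabla\Theta$, so that $\|\Xi\|_{L^2(dx)}^2=D$, we obtain
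\begin{align*}
\int_{K_s}(g_s*\iota_s)w_1dx&\le C+C\int\iota_sw_1dx,\\
\int_{K_s}\|\nabla\Theta_s\|^2w_1dx&\le C+CD,\\
\int_{K_s}\|\Delta\Theta_s\|^2w_1dx&\le C+C\|\dv(g_s*\Xi)\|_{L^2(dx)}^2+Cs^{-1/2}D.
\end{align*}
For the last line, we wrote $\Delta(\tilde g_s*\Theta)=\sum_j\partial_j\tilde g_s*\partial_j\Theta$ and used $\int|z||\nabla\tilde g_s(z)|dz\le C$.

By Plancherel's theorem, $\int_0^\infty\|\dv(g_s*\Xi)\|_{L^2(dx)}^2ds\le D$. By de Bruijn's identity $\frac d{ds}\cS(g_s*f)=-\frac12I(g_s*f)$ and (\ref{Slow}),
$$\int_0^1\iota_s(x)ds\le2\{\cS(\nu^x)-\cS(g_1*\nu^x)\}\le C,$$
because $\nu^x\le\lambda^{-2}w_2$ has a bounded density and a bounded second moment. Inserting these bounds into (\ref{U2}), we get $\cU\le C(1+D)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(A2) holds with $w_1=w_2=g_1$. We first note that the increasing map $S$ from $g_1$ to a density $f$ with $cg_1\le f\le c^{-1}g_1$ is bi-Lipschitz, with constants depending only on $c$. Indeed, let $F$ be the distribution function of $g_1$. Then $F\circ S\ge cF$ and $1-F\circ S\ge c(1-F)$, and the same holds with $F$ and $F\circ S$ exchanged. Since $g_1\circ F^{-1}$ is concave and nonnegative, it follows that $cg_1\le g_1\circ S\le c^{-1}g_1$. Thus $S'=g_1/(f\circ S)\in[c^2,c^{-2}]$.

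Consequently, $T_1$ is bi-Lipschitz and $\partial_yT_2$ is bounded, so only $\partial_xT_2$ matters. Let $\Psi(x)\in L^2(g_1)$ be the increasing map from $g_1$ to $\nu^x$. Then
$$T_2(x,\cdot)=\Psi(T_1(x)),\qquad\|\Psi(x)-\Psi(x')\|_{L^2(g_1)}=W_2(\nu^x,\nu^{x'}).$$
Hence $\cD(\nu)<\infty$ if and only if $\Psi$ has a weak derivative in $L^2(\nu_1;L^2(g_1))$. By the bi-Lipschitz change of variable $T_1$, which sends $g_1$ to $\nu_1$, this is equivalent to $\partial_xT_2\in L^2(\mu)$. Theorem \ref{thm:B} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
We prove (\ref{zero}) block by block. Let $X$ be the first $i-1$ blocks of $Z^\ep$, let $Y$ be the $i$th block, and let $u$ be the drift of $Y$. Suppose that (\ref{zero}) holds for $X$; there is nothing to assume when $i=1$. Put $\xi:=T^{KR}_{i-1}$ and
$$c':=\int|\xi(x)-x|^2d\mu_{i-1},\qquad c:=\int|T_i(x,y)-y|^2d\mu_i=\int W_2(\mu_i^x,\nu_i^{\xi(x)})^2d\mu_{i-1}.$$
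As $\ep\to0$, the induction hypothesis gives
$$E|X(1)-\xi(X(0))|^2\to0,\quad E|X(1-\tau)-\xi(X(0))|^2\to\tau^2c',\quad\cE(\tau)\to2\tau c'.$$
Letting $\ep\to0$ and then $\tau\to0$ in (\ref{key}), we obtain
\begin{equation}\label{limsup}
\limsup_{\ep\to0}E|Y(1)-Y(0)|^2\le\limsup_{\ep\to0}E\int_0^1|u(t)|^2dt\le c.
\end{equation}

The distributions of $(X(0),Y(0),X(1),Y(1))$ are couplings of $\mu_i$ and $\nu_i$, and so they are relatively compact for $W_2$. Since the first marginal is fixed, we may approximate $\xi$ and $T_i$ in $L^2(\mu_i)$ by bounded continuous maps when we pass to a limit. Let $\pi(dx\,dy\,dx'dy')$ be a limit point. Then $x'=\xi(x)$, $\pi$--a.e., and $\int|y'-y|^2d\pi\le c$. Since $\xi$ is a.e.\ injective, conditioning on $x$ is the same as conditioning on $x'$. The conditional distribution of $(y,y')$ given $x$ therefore couples $\mu_i^x$ and $\nu_i^{\xi(x)}$, and it must be optimal for a.e.\ $x$. By the uniqueness in Brenier's theorem, $y'=T_i(x,y)$, $\pi$--a.e.

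It follows that $E|Y(1)-T_i(X(0),Y(0))|^2\to0$. With $\Lambda:=T_i(X(0),Y(0))-Y(0)$,
$$E\int_0^1|u(t)-\Lambda|^2dt=E\int_0^1|u(t)|^2dt-2E[\Lambda\cdot(Y(1)-Y(0)-\sqrt\ep B'(1))]+c,$$
and this tends to $0$ by (\ref{limsup}). This proves (\ref{zero}). The last assertion follows by integrating the drift.
\end{proof}

\appendix
\section{Proofs of Examples \ref{ex:1}--\ref{ex:2} and Lemmas \ref{lm:back} and \ref{lm:H}}

\begin{proof}[Proof of Example \ref{ex:1}]
(i) Let $S_i$ be the $i$th block of $S$, let $S^{-1}_{<i}$ be the first $i-1$ blocks of $S^{-1}$, and let $\eta$ be distributed as the $i$th factor. The variable $S_i(S^{-1}_{<i}(x),\eta)$ has the distribution $\nu_i^x$ and is Lipschitz in $x$, uniformly in $\eta$.

(ii) The function $U_i:=-\log\nu_i$ satisfies the same Hessian bounds as $U$ (see \cite{BL}). Solve $dY=-\nabla_yU_i(x,Y)dt+\sqrt2dB$ for two values $x$ and $x'$, with the same initial point and the same $B$. The distance $\ell$ between the solutions satisfies $\ell'\le-c\ell+c^{-1}|x-x'|$, so that $\ell\le c^{-2}|x-x'|$. Letting $t\to\infty$ gives (\ref{Lip}). This is the coupling argument of \cite{KMP}.

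(iii) The successive one-dimensional conditional distribution functions of $\nu$ are Lipschitz on the cube, and each has a derivative in its last variable that is bounded away from zero. They form a triangular bi-Lipschitz bijection of the cube that sends $\nu$ to the uniform distribution. Argue as in (i), and extend $x\mapsto\nu_i^x$ by the nearest point projection onto $[0,1]^{n_{i-1}}$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:2}]
With $w_1=w_2=g_1$, we have $\Theta(x)=a(x)\theta$, where $\theta=\Phi((1+\sin y)g_1)\ne0$. The criterion follows from Theorem \ref{thm:B} and (\ref{DD}). The first function is periodic, and the Fourier coefficients of its derivative are not square summable. For the second, $\int x^2e^{3x^2/2}\cos^2(e^{x^2})dx=\infty$. In both cases $\nu_1=\mu_1=g_1$, and $\nu$ has a continuous density, finite entropy, and a finite second moment. Hence \cite[Theorem 2.1 and Example 2.1]{MF} apply with the kernel $g_1$.
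\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:back}]
Put $e(t):=E|b(t,X(t))|^2$, $f_t:=g_\delta*p_t$, and $j_t:=g_\delta*(bp_t)$, where $0<\delta<1$. Then $\partial_tf=\frac\ep2\Delta f-\dv j$. The Cauchy--Schwarz inequality gives $\int|j_t|^2/f_t\le e(t)$ and $\int(|\Delta f_t|^2+|\dv j_t|^2)/f_t\le C_\delta(1+e(t))$. Also, $\int f_t(\log f_t)^2$ is bounded, as in the proof of Lemma \ref{lm:key}. Hence $\cS(f_t)$ is absolutely continuous, and
$$\frac d{dt}\cS(f_t)=-\frac\ep2I(f_t)+\int j_t\cdot\nabla\log f_t\,dx\le-\frac\ep4I(f_t)+\frac{e(t)}\ep.$$
Multiply by $\chi^2$, where $\chi(t):=\min\{1,(t-1+2\tau)/\tau\}$, and integrate over $[1-2\tau,1]$:
$$\frac\ep4\int\chi^2I(f_t)dt\le\frac{\cE(\tau)}\ep-\cS(f_1)+\int2\chi\chi'\cS(f_t)dt.$$
The logarithmic Sobolev inequality gives $\cS(f)\le\frac a2I(f)+\frac m2\log\frac1a$ for every $a>0$. We use it with $a=\ep\tau\chi(t)/8$, and we bound $-\cS(f_1)$ by (\ref{Slow}). Then
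$$\frac\ep8\int_{1-\tau}^1I(f_t)dt\le\frac{\cE(\tau)}\ep+C\log\frac1{\ep\tau}.$$
Let $\delta\to0$, and use the lower semicontinuity of $I$ and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:H}]
Let $S$ be Brenier's map from $\sigma$ to $\sigma'$, let $S_s:=(1-s)\mathrm{id}+sS$, and let $\sigma_s$ be the image of $\sigma$ under $S_s$. By \cite{Mc}, $\sigma_s$ is absolutely continuous and $\sigma_s(S_s)\det\nabla S_s=\sigma$, $\sigma$--a.e. Since $\det\nabla S_s\ge(\det\nabla S)^s$ and $w_2$ is log--concave,
$$\sigma_s(S_s(y))\le\sigma(y)^{1-s}\sigma'(S(y))^s\le Mw_2(S_s(y)).$$
Thus $\sigma_s\le Mw_2$, and for $\varphi\in C_0^\infty(\R^n)$,
$$\Big|\int\varphi\,(\sigma'-\sigma)dy\Big|=\Big|\int_0^1\!\int\nabla\varphi(S_s(y))\cdot(S(y)-y)\sigma(y)dyds\Big|\le\sqrt M\|\nabla\varphi\|W_2(\sigma,\sigma').$$
The case $\sigma'=w_2$ and the Riesz theorem define $\Phi(\sigma)$, and the general case gives (\ref{Loeper}).

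For the last assertion, note that $(1-s)\sigma+s\sigma'\ge M^{-1}w_2$ solves the continuity equation with the flux $w_2(\Phi(\sigma')-\Phi(\sigma))$. Its kinetic energy is at most $M\|\Phi(\sigma')-\Phi(\sigma)\|^2$, and this energy bounds $W_2(\sigma,\sigma')^2$ (see \cite[Theorem 8.3.1]{AGS}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BSV} P. Bank, H. M. Soner, and M. Vo\ss, Hedging with temporary price impact, Math. Financ. Econ. 11 (2017), 215--239.

\bibitem{Ber} C. Bertucci, Stochastic optimal transport and Hamilton--Jacobi--Bellman equations on the set of probability measures, arXiv:2306.04283.

\bibitem{BECH} G. A. Bondar, A. Eldesoukey, Y. Chen, and A. Halder, Nonlinear non-Gaussian density steering with input and noise channel mismatch: Sinkhorn with memory for solving the control-affine Schr\"odinger bridge problem, arXiv:2604.23370.

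\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976), 366--389.

\bibitem{Br} Y. Brenier, Extended Monge--Kantorovich theory, in Lecture Notes in Math. 1813, Springer, 2003, 91--121.

\bibitem{CGS} G. Carlier, A. Galichon, and F. Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, SIAM J. Math. Anal. 41 (2010), 2554--2576.

\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, Optimal steering of a linear stochastic system to a final probability distribution, part II, IEEE Trans. Automat. Control 61 (2016), 1170--1180.

\bibitem{F86} H. F\"ollmer, Time reversal on Wiener space, in Lecture Notes in Math. 1158, Springer, 1986, 119--129.

\bibitem{J74} B. Jamison, Reciprocal processes, Z. Wahrsch. Verw. Gebiete 30 (1974), 65--86.

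\bibitem{J75} B. Jamison, The Markov processes of Schr\"odinger, Z. Wahrsch. Verw. Gebiete 32 (1975), 323--331.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KMP} K. A. Khudiakova, J. Maas, and F. Pedrotti, $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model, Ann. Appl. Probab. 35 (2025).

\bibitem{Lav} H. Lavenant, Harmonic mappings valued in the Wasserstein space, J. Funct. Anal. 277 (2019), 688--785.

\bibitem{Le12} C. L\'eonard, Girsanov theory under a finite entropy condition, in Lecture Notes in Math. 2046, Springer, 2012, 429--465.

\bibitem{Le14} C. L\'eonard, A survey of the Schr\"odinger problem and some of its connections with optimal transport, Discrete Contin. Dyn. Syst. 34 (2014), 1533--1574.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.

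\bibitem{Lo} G. Loeper, Uniqueness of the solution to the Vlasov--Poisson system with bounded density, J. Math. Pures Appl. 86 (2006), 68--79.

\bibitem{Mc} R. J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997), 153--179.

\bibitem{M04} T. Mikami, Monge's problem with a quadratic cost by the zero-noise limit of h-path processes, Probab. Theory Related Fields 129 (2004), 245--260.

\bibitem{M10} T. Mikami, Variational characterization of the Knothe--Rosenblatt type rearrangements and its stochastic version, RIMS K\^oky\^uroku 1695 (2010).

\bibitem{M12} T. Mikami, A characterization of the Knothe--Rosenblatt processes by a convergence result, SIAM J. Control Optim. 50 (2012), 1903--1920.

\bibitem{M21} T. Mikami, Stochastic optimal transport revisited, SN Partial Differ. Equ. Appl. 2 (2021), arXiv:2003.11811.

\bibitem{MF} T. Mikami and J. Feng, A system of Schr\"odinger's problems and functional equations, arXiv:2501.00719.

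\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000), 361--400.

\bibitem{Pe} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, ESAIM Control Optim. Calc. Var. 24 (2018), 1489--1501.

\bibitem{RT} L. R\"uschendorf and W. Thomsen, Note on the Schr\"odinger equation and I-projections, Statist. Probab. Lett. 17 (1993), 369--375.

\bibitem{Tr} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, Electron. J. Probab. 21 (2016), no. 22.

\end{thebibliography}

\end{document}
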